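# Short proofs of convergence and error estimates for the Hämarik–Palm–Raus parameter choice rules with q = 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hämarik, Palm and Raus introduced a family of a posteriori parameter choice rules for linear Tikhonov regularization and analysed the sub-family $q=3/2$, indexed by $s\ge0$ and $k\ge s/2$. We give short, self-contained proofs of their two convergence theorems and their quasi-optimal error estimate. The main step is a differential inequality for the approximation error, obtained from Jensen's inequality. It also covers the range $k>3s/4$, which they left open. The estimate concerns the smallest solution of the parameter equation, with a valid noise bound and a coefficient above their threshold. Its constant is independent of the problem if $k=s/2$ or if the noise level does not exceed the norm of the exact data. Otherwise we restrict the size of the chosen parameter, as they do, and the constant depends on the margin in that restriction. We show that this dependence cannot be removed in general.

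*MSC:* 65J20, 47A52

*Keywords:* Ill-posed problem, Tikhonov regularization, parameter choice, noise level, quasi-optimality

## 1. Introduction

Let $A\ne0$ be a bounded linear operator between real Hilbert spaces, and let $u_*$ be the minimum-norm solution of

$$Au=f,\qquad f\in\mathcal R(A).\tag{1}$$

The available data are $\tilde f=f+z$ and a supposed noise level $\delta>0$. The Tikhonov approximations for noisy and exact data are

$$u_\alpha=(\alpha I+A^*A)^{-1}A^*\tilde f,\qquad u_\alpha^+=(\alpha I+A^*A)^{-1}A^*f .$$

The approximation error $e(\alpha)=\|u_\alpha^+-u_*\|$ is nondecreasing, with limits $0$ as $\alpha\to0$ and $\|u_*\|$ as $\alpha\to\infty$ (see [1]). Since $\sqrt\lambda/(\alpha+\lambda)\le 1/(2\sqrt\alpha)$ for $\lambda\ge0$,

$$\|u_\alpha-u_*\|\le e(\alpha)+\frac{\|z\|}{2\sqrt\alpha}.\tag{2}$$

With $u_\infty=0$ and $e(\infty)=\|u_*\|$, this also holds for $\alpha=\infty$.

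**Definition 1** (cf. [2,3]). A parameter choice $\alpha(\delta)$ is *quasi-optimal* on a class of problems with $\|z\|\le\delta$ if one constant $C$ gives, throughout the class,

$$\|u_{\alpha(\delta)}-u_*\|\le C\,E(\delta),\qquad E(\delta):=\inf_{\alpha>0}\Big\{e(\alpha)+\frac{\delta}{2\sqrt\alpha}\Big\}.\tag{3}$$

Note that $E(\delta)\le e(\delta)+\sqrt\delta/2\to0$ as $\delta\to0$. To describe the earlier rules, put

$$B_\alpha=\sqrt\alpha\,(\alpha I+AA^*)^{-1/2},\qquad D_\alpha=I-B_\alpha^2,\qquad D_\alpha^0=I,$$

$$\rho_j(\alpha)=\|D_\alpha^jB_\alpha(Au_\alpha-\tilde f)\|=\|D_\alpha^jB_\alpha^3\tilde f\|,\qquad j\ge0 .$$

(i) *The modified discrepancy principle* of Raus [4] and Gfrerer [5] solves $\rho_0(\alpha)=b\delta$.

(ii) *Rule R1* of Raus [6,7] solves $\rho_k(\alpha)=b\delta$, where $2k$ is a positive integer. For $b$ above a threshold, the smallest solution is quasi-optimal [2]. The largest solution gives convergence whenever $\|z\|/\delta$ stays bounded [7].

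(iii) *The family of Hämarik, Palm and Raus* [3] uses quotients of such norms. For the sub-family $q=3/2$, recalled in Section 2, they give three theorems. These concern convergence for the smallest solution, convergence for the largest solution, and the estimate (3) for $s/2\le k\le3s/4$ under a bound on $\alpha(\delta)$ [3, Theorems 3–5].

The proofs in [3], the only ones known to us, compare each rule with instances of R1. They then invoke the quasi-optimality theorem of [2], the stability theorem of [7], and a variant of a lemma from [8]. One of the comparisons requires $k\le3s/4$.

Theorems 1–3 below are the three corresponding results. Their proofs use no auxiliary rule and none of those earlier theorems. The only tools are the spectral theorem, the inequalities of Hölder and Jensen, and Fatou's lemma. The quasi-optimal estimate needs just Lemmas 1 and 3, and the restriction $k\le3s/4$ disappears.

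One correction is necessary. Theorem 5 of [3] is printed with a constant depending only on the rule, and in that form it fails for some parameter values. The argument in [3] yields a constant that also depends on the margin in the bound on $\alpha(\delta)$. Our Theorem 3 makes this dependence explicit. Section 5 shows that it also gives the printed statement for all parameter values for which that statement is true.

Several ingredients are known. The Hölder step in Lemma 1 is the first half of [3, Lemma 1], and we reprove it. Bounding the noise term from a lower bound on a residual is standard; see [9, Lemma 3.1]. The formula for $(e^2)'$ underlies the modified discrepancy principle [5], [1, Section 4.4]. The integration in Lemma 3 is a continuous analogue of the summation used for the balancing principle; see [10] and [11, Theorem 2]. We also claim no novelty for averaging the noise over scales in Theorem 2, whose closest predecessor is [7]. The contribution here is the use of Jensen's inequality to control the derivative of a *small power* of $e$.

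## 2. The family of parameter choice rules

Fix real numbers $s\ge0$, $k\ge s/2$ and $b>0$. Let $s_0=0$ if $k=s/2$ and $s_0=1$ otherwise, and put

$$l=\frac{3s}4,\qquad m=3k-2l=\frac32(2k-s),\qquad p=2k+s_0-s,\qquad \kappa_\alpha=1+\frac{\alpha}{\|A\|^2}.$$

**Rule** ([3, Eq. (5)]). *Take for $\alpha(\delta)$ the smallest or the largest positive solution, as specified, of*

$$d(\alpha):=\frac{\kappa_\alpha^{p}\,\rho_k(\alpha)^2}{\rho_l(\alpha)^{4/3}}=b\,\delta^{2/3}.\tag{4}$$

*If there is no solution, take $\alpha(\delta)=\infty$, so that $u_{\alpha(\delta)}=0$.*

The denominator vanishes only if $\tilde f=0$, or if $l>0$ and $A^*\tilde f=0$. Then $\rho_k\equiv\rho_l\equiv0$, and we set $d\equiv0$. In all cases $d$ is continuous on $(0,\infty)$ and $\rho_k^2\le d\,\rho_l^{4/3}$.

With the convention $0^0=1$, define

$$\nu_\alpha=\max_{0\le t\le1/\kappa_\alpha}t^{2k-s}(1-t),\qquad \eta(\alpha)=(b\kappa_\alpha^{-p})^{3/2}-\nu_\alpha^{3/2}\qquad(\alpha\ge0).$$

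Then

$$\nu_\alpha\le\nu_0=b_{k,s}:=\frac{(2k-s)^{2k-s}}{(2k-s+1)^{2k-s+1}},$$

which is the threshold for $b$ used in [3]. The *margin* $\eta$ is a continuous function of $\alpha/\|A\|^2$ determined by $b,k,s$. It is positive at $0$ exactly when $b>b_{k,s}$.

## 3. Estimates involving the function $d(\alpha)$

The operators $D_\alpha$ and $B_\alpha^2$ are the functions $t=\lambda/(\alpha+\lambda)$ and $1-t$ of $AA^*$. For $0\le\lambda\le\|A\|^2$ we have

$$\lambda(1-t)=\alpha t,\qquad \alpha\,\frac{\partial t}{\partial\alpha}=-t(1-t),\qquad \frac{\lambda}{\|A\|^2}\le\kappa_\alpha t\le1.\tag{5}$$

Let $\mu$ be the spectral measure of $A^*A$ associated with $u_*$. From $f=Au_*$ and the first identity in (5),

$$e(\alpha)^2=\int(1-t)^2\,\mathrm d\mu,\qquad \|D_\alpha^jB_\alpha^3f\|^2=\alpha\int t^{2j+1}(1-t)^2\,\mathrm d\mu\le\alpha\,e(\alpha)^2\quad(j\ge0).\tag{6}$$

**Lemma 1.** *For every $\alpha>0$,*

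$$\big(\kappa_\alpha^{-p}d(\alpha)\big)^{3/2}\le\sqrt\alpha\,e(\alpha)+\|D_\alpha^mB_\alpha^3z\|\le\sqrt\alpha\,e(\alpha)+\nu_\alpha^{3/2}\|z\|.\tag{7}$$

**Proof.** Since $k=\frac13m+\frac23l$, Hölder's inequality for the spectral integral defining $\rho_k^2$ gives $\rho_k^2\le\rho_m^{2/3}\rho_l^{4/3}$. So the left side of (7) is at most $\rho_m$. Now write $\tilde f=f+z$, and use (6) and $t^m(1-t)^{3/2}\le\nu_\alpha^{3/2}$. □

The next lemma is needed only for the largest solution of (4).

**Lemma 2.** *Let $k>s/2$. Then*

$$\int_0^\infty\|D_\alpha^mB_\alpha^3z\|^2\,\frac{\mathrm d\alpha}\alpha\le\frac{\|z\|^2}{2m}.\tag{8}$$

*If $A^*\tilde f\neq0$, then with $T=AA^*/\|A\|^2$,*

$$d(\alpha)\ge\kappa_\alpha(1-\kappa_\alpha^{-1})^3\,\frac{\|T^k\tilde f\|^2}{\|\tilde f\|^{4/3}}.\tag{9}$$

**Proof.** Here $m>0$. For $\lambda>0$, the second identity in (5) gives

$$\int_0^\infty t^{2m}(1-t)^3\,\frac{\mathrm d\alpha}\alpha=\int_0^1t^{2m-1}(1-t)^2\,\mathrm dt\le\frac1{2m}.$$

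For $\lambda=0$ the left side vanishes. Integrating against the spectral measure of $z$ proves (8).

For (9), write $d=\kappa_\alpha(\kappa_\alpha^k\rho_k)^2/(\kappa_\alpha^l\rho_l)^{4/3}$. The inequalities in (5) give $\kappa_\alpha^l\rho_l\le\|\tilde f\|$ and $\kappa_\alpha^k\rho_k\ge(1-\kappa_\alpha^{-1})^{3/2}\|T^k\tilde f\|$. □

The main lemma says that $e$ cannot grow much while $d$ stays below the level in (4).

**Lemma 3.** *Let $\|z\|\le\delta$ and $0<a\le\infty$. If $d(\alpha)\le b\delta^{2/3}$ for all $\alpha\in(0,a)$, then*

$$e(a)\le C_0E(\delta),\qquad C_0=2\cdot3^{3k+3/2}(2+\sqrt b)^3 .$$

**Proof.** We may assume $u_*\ne0$, so that $e>0$. Fix $\alpha<a$, and let $x\in[0,1]$ be the mean of $t$ under the probability measure $e(\alpha)^{-2}(1-t)^2\,\mathrm d\mu$. Differentiate the first formula in (6), and apply Jensen's inequality to $t^{2k+1}$ in the second. This gives

$$\frac{\alpha e'}{e}=x,\qquad \sqrt\alpha\,e\,x^{k+1/2}\le\|D_\alpha^kB_\alpha^3f\|\le\rho_k+\delta .$$

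Put $W=\sqrt\alpha\,e+\delta$. By (6) we have $\rho_l\le W$, so the hypothesis gives $\rho_k\le\sqrt b\,\delta^{1/3}W^{2/3}$. Since $x\le1$ and $\delta\le W$,

$$Wx^{k+1/2}\le\rho_k+2\delta\le(2+\sqrt b)\,\delta^{1/3}W^{2/3}.$$

Set $K=(2+\sqrt b)^3$ and $\theta=1/(3k+3/2)$. Cubing yields $x^{1/\theta}\le K\delta/W\le K\delta/(\sqrt\alpha\,e)$. Hence

$$(e^\theta)'=\frac{\theta\,x\,e^\theta}{\alpha}\le\theta\,(K\delta)^\theta\alpha^{-1-\theta/2}.\tag{10}$$

Integrating from any $\beta\in(0,a)$ to $a$, we obtain

$$e(a)^\theta\le e(\beta)^\theta+2\Big(\frac{K\delta}{\sqrt\beta}\Big)^\theta\le3\,(2K)^\theta\Big(e(\beta)+\frac\delta{2\sqrt\beta}\Big)^\theta .$$

For $\beta\ge a$ the same bound holds because $e$ is nondecreasing. Take the infimum over $\beta$. □

## 4. Convergence and quasi-optimality

**Theorem 1.** *Let $s\ge0$, $k\ge s/2$, $b>b_{k,s}$ and $\|\tilde f-f\|\le\delta$. Let $\alpha(\delta)$ be the smallest solution of (4). Then, with $C$ depending only on $b,k,s$,*

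$$\|u_{\alpha(\delta)}-u_*\|\le C\Big(E(\delta)+\frac\delta{\|A\|}\Big).\tag{11}$$

*In particular, $u_{\alpha(\delta)}\to u_*$ as $\delta\to0$.*

**Proof.** By (7), $\limsup_{\alpha\to0}d(\alpha)\le b_{k,s}\delta^{2/3}<b\delta^{2/3}$. So $\alpha(\delta)\in(0,\infty]$ is well defined, and $d<b\delta^{2/3}$ on $(0,\alpha(\delta))$. Lemma 3 gives $e(\alpha(\delta))\le C_0E(\delta)$, which settles the case $\alpha(\delta)=\infty$. If $\alpha(\delta)$ is finite, inserting (4) into (7) gives

$$\eta(\alpha(\delta))\,\frac\delta{\sqrt{\alpha(\delta)}}\le e(\alpha(\delta))\le C_0E(\delta).\tag{12}$$

Since $\eta(0)>0$, there is $c=c(b,k,s)>0$ such that $\eta(\alpha)\ge c$ for $\alpha\le c^2\|A\|^2$. If $\alpha(\delta)$ lies in this range, then $\delta/\sqrt{\alpha(\delta)}\le C_0E(\delta)/c$. Otherwise $\delta/\sqrt{\alpha(\delta)}\le\delta/(c\|A\|)$. In both cases (2) gives (11). □

**Theorem 2.** *Let $s\ge0$, $k>s/2$ and $b>0$. Let $\alpha(\delta)$ be the largest solution of (4). If $\|\tilde f-f\|\le c_*\delta$ with a fixed $c_*$, then $u_{\alpha(\delta)}\to u_*$ as $\delta\to0$.*

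**Proof.** If $A^*\tilde f=0$, then $d\equiv0$ and $\alpha(\delta)=\infty$. Otherwise $\liminf_{\alpha\to0}d(\alpha)=0$ by (7) and (8), while $d(\alpha)\to\infty$ as $\alpha\to\infty$ by (9). In that case the largest solution exists, and $d\ge b\delta^{2/3}$ on $[\alpha(\delta),\infty)$. We show that both terms in (2) tend to zero.

If $u_*=0$, the first term vanishes. If $u_*\ne0$, then $T^k\tilde f\to T^kf\ne0$, because $0\ne f\in\mathcal R(A)$. So (4) and (9) force $\alpha(\delta)\to0$, and hence $e(\alpha(\delta))\to0$.

Suppose that the second term does not tend to zero. Then $\alpha(\delta_n)\le M\delta_n^2$ for some $M>0$ and some sequence $\delta_n\to0$, with noise vectors $z_n$. For fixed $\tau\ge M$, apply (7) at $\alpha=\tau\delta_n^2\ge\alpha(\delta_n)$ and divide by $\delta_n$:

$$g_n(\tau):=\delta_n^{-1}\big\|D_{\tau\delta_n^2}^mB_{\tau\delta_n^2}^3z_n\big\|\ge\big(b\kappa_{\tau\delta_n^2}^{-p}\big)^{3/2}-\sqrt\tau\,e(\tau\delta_n^2).$$

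The right side tends to $b^{3/2}$. Fatou's lemma and (8) now give the contradiction

$$\infty=\int_M^\infty b^3\,\frac{\mathrm d\tau}\tau\le\liminf_{n\to\infty}\int_M^\infty g_n(\tau)^2\,\frac{\mathrm d\tau}\tau\le\frac{c_*^2}{2m}.\qquad\square$$

**Theorem 3.** *Let $s\ge0$, $k\ge s/2$, $b>b_{k,s}$ and $\|\tilde f-f\|\le\delta$. Let $\alpha(\delta)$ be the smallest solution of (4).*

*(a) If $\alpha(\delta)<\infty$ and $\eta(\alpha(\delta))>0$, then*

$$\|u_{\alpha(\delta)}-u_*\|\le C_0\Big(1+\frac1{2\eta(\alpha(\delta))}\Big)\inf_{\alpha>0}\Big\{\|u_\alpha^+-u_*\|+\frac\delta{2\sqrt\alpha}\Big\}.$$

*For $k>s/2$, the hypothesis holds whenever*

$$\alpha(\delta)<\|A\|^2\big[(b/b_{k,s})^{1/p}-1\big].\tag{13}$$

*(b) Suppose that $k=s/2$, or that $\delta\le\|A\|\,\|u_*\|$ (for example, $\delta\le\|f\|$). Then (3) holds with $C$ depending only on $b,k,s$, and no condition on $\alpha(\delta)$ is needed.*

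**Proof.** (a) Insert (12) into (2). Condition (13) says that $b\kappa_{\alpha(\delta)}^{-p}>b_{k,s}$, which implies $\eta(\alpha(\delta))>0$.

(b) If $k=s/2$, then $\eta\equiv b^{3/2}-1>0$. Apply (a), or Lemma 3 if $\alpha(\delta)=\infty$.

Now let $\delta\le\|A\|\|u_*\|$. For $\alpha\le\|A\|^2$ we have $\delta/(2\sqrt\alpha)\ge\delta/(2\|A\|)$. For $\alpha\ge\|A\|^2$ we have $e(\alpha)\ge\|u_*\|/2\ge\delta/(2\|A\|)$. Thus $\delta/\|A\|\le2E(\delta)$, and (11) gives (3). □

## 5. Sharpness of the condition on $\alpha(\delta)$

This section is not used in the proofs above. It compares Theorem 3 with the wording of [3, Theorem 5].

**Proposition 1.** *Fix $s\ge0$, $k>s/2$, $b>0$ and $a>0$. The smallest solution of (4) is quasi-optimal on the class of all problems with $\|z\|\le\delta$ and $\alpha(\delta)<a\|A\|^2$ if and only if $\eta(\alpha)>0$ whenever $0\le\alpha/\|A\|^2\le a$.*

**Proof.** If $\eta$ is positive on this compact interval, then $b>b_{k,s}$ and $\eta$ has a positive minimum there. So Theorem 3(a) applies.

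Conversely, take $\|A\|=1$ and suppose that $\eta(\alpha_0)\le0$ for some $\alpha_0\in[0,a]$. We may assume $\alpha_0>0$, since $\nu_\alpha=b_{k,s}$ for small $\alpha$. Choose $\lambda\in(0,1]$ such that $\lambda/(\alpha_0+\lambda)$ attains the maximum defining $\nu_{\alpha_0}$. For $\varepsilon>0$, consider

$$A=\operatorname{diag}(1,\sqrt\lambda),\qquad f=(0,\varepsilon),\qquad\tilde f=(0,1+\varepsilon),\qquad\delta=1 .$$

Here $d(\alpha)=\kappa_\alpha^p\,t^{2k-s}(1-t)(1+\varepsilon)^{2/3}$ with $t=\lambda/(\alpha+\lambda)$. Thus $d(0+)=0$ and $d(\alpha_0)>b$, so $\alpha(\delta)<\alpha_0\le a$. It follows that $\|u_{\alpha(\delta)}\|\ge\sqrt\lambda/(\alpha_0+\lambda)$, whereas $E(\delta)\le\|u_*\|=\varepsilon/\sqrt\lambda$. Letting $\varepsilon\to0$ rules out any fixed constant in (3). □

Theorem 5 of [3] assumes (13) with $2k-s_0+s$ printed in place of $p=2k+s_0-s$. This appears to be a misprint, since $p$ is the exponent in (4). Its proof uses rule R1 with a coefficient involving $\kappa_\alpha$, so the resulting constant depends on the margin in (13). Read in this way, the theorem is contained in Theorem 3.

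It can also be read literally, with a constant depending only on $b,k,s$. For $k=s/2$ its hypotheses force $b>1$, and it follows from Theorem 3(b). For $k>s/2$, with either exponent, it is a statement of the kind decided by Proposition 1. Hence it follows from Theorem 3(a) for every triple $(b,k,s)$ for which it is true.

It is not true for every triple. For $s=1$, $k=3/4$ and $b=2$, both exponents equal $3/2$ and $b_{k,s}=2/(3\sqrt3)$. Condition (13) becomes $\alpha(\delta)<2\|A\|^2$, but $\eta(2\|A\|^2)=0$.

## 6. Conclusion

For the smallest solution of (4), with $\|z\|\le\delta$ and $b>b_{k,s}$, the analysis reduces to the two inequalities in (12). The first comes from Hölder's inequality, and the second from Jensen's inequality and one integration. They give convergence and, under the conditions of Theorem 3, the quasi-optimal estimate for all real $k\ge s/2$, including the range $k>3s/4$ left open in [3]. For the largest solution, with $k>s/2$ and $\|z\|/\delta$ bounded, convergence follows from Lemmas 1 and 2. The rules of [3] with $q\ne3/2$ are not treated here.

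## References

[1] H.W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

[2] T. Raus, U. Hämarik, On the quasioptimal regularization parameter choices for solving ill-posed problems, J. Inverse Ill-Posed Probl. 15 (2007) 419–439.

[3] U. Hämarik, R. Palm, T. Raus, A family of rules for parameter choice in Tikhonov regularization of ill-posed problems with inexact noise level, J. Comput. Appl. Math. 236 (2012) 2146–2157.

[4] T. Raus, On the discrepancy principle for solution of ill-posed problems with non-selfadjoint operators, Acta Comment. Univ. Tartu. 715 (1985) 12–20 (in Russian).

[5] H. Gfrerer, An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates, Math. Comp. 49 (1987) 507–522.

[6] T. Raus, An a posteriori choice of the regularization parameter in case of approximately given error bound of data, Acta Comment. Univ. Tartu. 913 (1990) 73–87.

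[7] T. Raus, About regularization parameter choice in case of approximately given error bounds of data, Acta Comment. Univ. Tartu. 937 (1992) 77–89.

[8] G.M. Vainikko, A.Yu. Veretennikov, Iteration Procedures in Ill-Posed Problems, Nauka, Moscow, 1986 (in Russian).

[9] Q. Jin, P. Mathé, Oracle inequality for a statistical Raus–Gfrerer type rule, arXiv:1206.3101, 2012.

[10] U. Hämarik, T. Raus, About the balancing principle for choice of the regularization parameter, Numer. Funct. Anal. Optim. 30 (2009) 951–970.

[11] B. Hofmann, C. Hofmann, P. Mathé, R. Plato, Nonlinear Tikhonov regularization in Hilbert scales with oversmoothing penalty: inspecting balancing principles, arXiv:2012.11216, 2020.
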